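# Low-temperature cost of zero-variance, stationary, and optimal importance sampling for exit problems of gradient diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to constant factors, the cost of reaching a fixed relative accuracy by importance sampling (IS) is the relative mean square of the estimator times the mean cost of a replicate. We call this product the work constant. We find its exponential growth rate at low temperature for committors and other expectations of the exit point of an overdamped Langevin diffusion. The domain is smooth and bounded, the dimension is arbitrary but fixed, the potential is smooth with nondegenerate critical points, and a replicate costs one plus its duration.

Let $\gamma_k$ be the largest value, over all wells, of the depth of a well minus $k$ times the action of the detour into it, or zero if this is negative. We prove that the rate is $\gamma_1$ for the zero-variance IS distribution and $\gamma_2$ for the best IS distribution. For the best bounded time-independent IS drift, the rate is the value of an explicit convex variational problem. It lies between $\gamma_2$ and $\gamma_{\sqrt2}$, and equals $\gamma_{\sqrt2}$ for one-dimensional committors. The proof uses an exact convex reformulation, valid at each temperature, of the minimization of the work constant over such drifts. Zero variance can thus be exponentially suboptimal, and so can every bounded time-independent drift.

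## 1 Introduction

We consider the estimation of $\alpha=\mathbb E(\varphi(X_\tau))$, where $X$ is a diffusion in a potential $V$ at a temperature $\epsilon$ and $\tau$ is its exit time from a domain. The main example is a committor, the probability of leaving through a given part of the boundary. At low temperature $\alpha$ can be exponentially small, and the trajectories can be exponentially long because of the wells of $V$. IS addresses the first difficulty by changing the law of $X$, usually by adding a drift, and reweighting.

The efficiency of such a method depends on both the variance and the cost of a replicate [11]. Badowski [3] pointed out that the distribution with the lowest variance need not minimize their product, the inefficiency constant. He proposed to minimize this product directly over parametrized drifts, and proved convergence of his procedure to a set of critical points. In his committor experiments the variance fell by factors of about 50 and 150, but the mean length of the trajectories hardly changed. Two questions remain. How low can the cost of IS be made in a metastable landscape? How much is lost by minimizing only the variance?

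The obstacles are well documented. Awad, Glynn, and Rubinstein [2] showed that zero-variance samplers can fail to terminate. Hartmann and Jöster [12] and Hartmann, Jöster, Schütte, Sikorski, and Weber [13] compared stochastic control formulations, in the line of [14], by their effect on the length of the trajectories. Juneja and Shahabuddin [16] studied the difficulties caused by high-probability cycles in Markov chains. Dupuis, Spiliopoulos, and Zhou [7] showed that time-independent schemes based on subsolutions [8] degrade in the presence of a rest point, and repaired this with time-dependent ones. Du et al. [6] accelerate exploration when learning committors by changing the noise level, which takes them outside IS. To our knowledge, the best achievable cost in a landscape with intermediate wells has not been determined, either over all changes of measure or over stationary drifts.

In this work we determine both on the exponential scale, under Condition 1 below. We measure cost by the work constant, which agrees with the relative inefficiency constant up to a bounded factor unless the relative variance is close to zero. Fill every well of $V$ up to the level at which it spills towards the boundary. Let $h(z)$ be the depth of the filling at $z$, and let $r(z)$ be the extra action needed to pass through $z$ on the way to the target. Put
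$$\gamma_k=\max_z\,(h(z)-k\,r(z)).$$
Theorems 13 and 14 give the following limits of $\epsilon$ times the logarithm of the work constant.

| IS distribution | Limit |
|---|---|
| zero-variance | $\gamma_1$ |
| best bounded stationary drift | $\gamma_{\rm st}\in[\gamma_2,\gamma_{\sqrt2}]$, equal to $\gamma_{\sqrt2}$ for one-dimensional committors |
| best of all | $\gamma_2$ |

Here $\gamma_{\rm st}$ is the value of a convex variational problem. In particular, IS can have subexponential work if and only if $h\le2r$ everywhere.

The main difficulty is the middle row, since the drifts may depend arbitrarily on $\epsilon$ and the problem is not presented in convex form. Theorem 6 shows that at every temperature it has the same value as a convex program. Lie [18] proved convexity of a different control functional related to IS.

Several ingredients are classical. The optimal unrestricted distribution comes from the usual square-root rule for allocating effort (compare [19]). We use Agmon distances and weights [1, 5] and a path argument of the kind used in [15]. Shrinking a subsolution by a factor $1-\eta$ to gain a margin appears in [7]. The asymptotics of $\alpha$ and the exponent $\gamma_1$ are of a type accessible through Freidlin–Wentzell theory [9], and lengths of one-dimensional reactive paths were studied in [4]. We derive what we need of these facts directly.

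Our results concern continuous time, gradient drifts, and logarithmic asymptotics. The cost of finding or evaluating an IS drift is not counted. Splitting methods are not covered.

## 2 Importance sampling and the work constant

We assume the following condition throughout.

**Condition 1.** The set $D\subset\mathbb R^n$ is open, bounded, and connected, with a smooth boundary, and $x_0\in D$. The potential $V:\mathbb R^n\to\mathbb R$ is smooth, and its critical points in $\overline D$ are nondegenerate. The function $\varphi:\partial D\to[0,1]$ is smooth and not identically zero, and $B$ is its support. None of these depends on $\epsilon$.

Only the values of $V$ on $\overline D$ matter, so we take $V$ compactly supported. Let $\mathbb P_x$ be the law of the solution of
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad X_0=x,$$
and let $\tau$ be the exit time from $D$. The generator $\mathcal L=\epsilon\Delta-\nabla V\cdot\nabla$ is symmetric with respect to $d\mu=e^{-V/\epsilon}dx$. We put
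$$Z=\varphi(X_\tau),\qquad q(x)=\mathbb E_x(Z),\qquad \alpha=q(x_0),\qquad C=1+\tau .$$
If $\varphi$ is the indicator of a union of components of $\partial D$, then $q$ is a committor. After scaling, the translated committors of [3] are also included.

An IS distribution is a probability $\mathbb Q$ on trajectories stopped at $\tau$ such that $\mathbb P_{x_0}$ has a density $L$ with respect to $\mathbb Q$ on $\{Z\ne0\}$. Its relative mean square, mean cost, and work constant are
$$m(\mathbb Q)=\alpha^{-2}\,\mathbb E_{\mathbb Q}((ZL)^2),\qquad c(\mathbb Q)=\mathbb E_{\mathbb Q}(C),\qquad \mathcal W(\mathbb Q)=m(\mathbb Q)\,c(\mathbb Q).$$

**Remark 2.** A relative root mean square error $\rho\le1$ requires $\max(1,\lceil(m-1)/\rho^2\rceil)$ replicates. Their mean total cost lies between $\mathcal W/2$ and $\mathcal W/\rho^2$. The inefficiency constant of [3], divided by $\alpha^2$, is $(m-1)c=(1-1/m)\mathcal W$. It vanishes for the zero-variance distribution, however long its trajectories are. The work constant accounts for the fact that at least one trajectory must be generated.

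The zero-variance distribution is given by $d\mathbb Q^*/d\mathbb P_{x_0}=Z/\alpha$, and $\mathbb E^*$ is its expectation. A stationary IS drift is a bounded Borel function $g:D\to\mathbb R^n$. It defines the IS distribution $\mathbb Q^g$ under which $X$ has drift $-\nabla V+g$. The drift and its bound may depend on $\epsilon$.

**Definition 3.** We put $\mathcal W_*=\mathcal W(\mathbb Q^*)=\mathbb E^*(C)$, $\ \mathcal W_{\rm st}=\inf_g\mathcal W(\mathbb Q^g)$, and $\mathcal W_{\rm all}=\inf_{\mathbb Q}\mathcal W(\mathbb Q)$.

**Lemma 4.** We have $\mathcal W_{\rm all}=(\mathbb E^*\sqrt C)^2$. For each $k>0$ there is an IS distribution with $m\le1+1/k$ and $c\le(1+k)\mathcal W_{\rm all}$.

*Proof.* By the Cauchy–Schwarz inequality,
$$\alpha\,\mathbb E^*\sqrt C=\mathbb E_{\mathbb Q}(ZL\sqrt C)\le\alpha\sqrt{\mathcal W(\mathbb Q)}.$$
For $t\geq0$ let $d\mathbb Q_t/d\mathbb Q^*$ be proportional to $(t+C)^{-1/2}$. Then
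$$m(\mathbb Q_t)=\mathbb E^*\big((t+C)^{1/2}\big)\,\mathbb E^*\big((t+C)^{-1/2}\big),\qquad c(\mathbb Q_t)=\frac{\mathbb E^*(C(t+C)^{-1/2})}{\mathbb E^*((t+C)^{-1/2})}.$$
For $t=0$ the product is $(\mathbb E^*\sqrt C)^2$. For $t=k^2\mathcal W_{\rm all}$, use $m\le\mathbb E^*\sqrt{t+C}/\sqrt t$, Jensen's bound $c\le\mathbb E^*\sqrt C\;\mathbb E^*\sqrt{t+C}$, and $\sqrt{t+C}\le\sqrt t+\sqrt C$. ∎

The distributions $\mathbb Q_t$ are Doob transforms of the space-time process, so their drifts depend on the position and the elapsed time.

## 3 Minimization of the work constant over stationary IS drifts

Let $\mathcal S=\bigcap_{p<\infty}W^{2,p}(D)\subset C^1(\overline D)$. We use the $W^{2,p}$ theory and maximum principles for elliptic equations [10], and the Itô formula for functions in $W^{2,p}$ [17]. Differential inequalities are understood almost everywhere. For a function $P$ let
$$J[P]=2\epsilon\Delta P+|\nabla P-\nabla V|^2-|\nabla V|^2=4\epsilon\,e^{-P/2\epsilon}\,\mathcal L e^{P/2\epsilon}.\tag{3.1}$$
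For $F,G\in\mathcal S$ and $\theta\in[0,1]$ let
$$\Xi_\theta=J[F+\theta G]+2\theta(1-\theta)|\nabla G|^2+2\epsilon\theta\,e^{-G/\epsilon}.\tag{3.2}$$

**Definition 5.** A pair $F,G\in\mathcal S$ is feasible if $\Xi_\theta\le0$ for all $\theta\in[0,1]$, $G\ge0$ on $\overline D$, and $e^{F/\epsilon}\ge\varphi^2$ on $\partial D$.

Every term of (3.2) is convex in $(F,G)$, so the feasible pairs form a convex set.

**Theorem 6.** For each $\epsilon>0$,
$$\epsilon\log(\alpha^2\mathcal W_{\rm st})=\inf\{F(x_0)+G(x_0):(F,G)\text{ is feasible}\}.$$

*Proof.* Let $\mathcal M_g=\mathcal L-g\cdot\nabla+|g|^2/(2\epsilon)$. For $f=e^{F/\epsilon}$ and $u=e^{G/\epsilon}$ put
$$I_1(g)=\frac{\epsilon\,\mathcal M_gf}{f}=\epsilon\Delta F+|\nabla F|^2-(\nabla V+g)\cdot\nabla F+\tfrac12|g|^2,$$
$$I_2(g)=\frac{\epsilon(\mathcal Lu+g\cdot\nabla u+1)}{u}=\epsilon\Delta G+|\nabla G|^2-(\nabla V-g)\cdot\nabla G+\epsilon e^{-G/\epsilon}.$$
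With $g_\theta=\nabla F-\theta\nabla G$, completing the square gives
$$2I_1(g)+2\theta I_2(g)=\Xi_\theta+|g-g_\theta|^2.\tag{3.3}$$
Differentiating in $\theta$, we obtain $\Xi'_\theta=2I_2(g_\theta)$ and $\Xi''_\theta=-2|\nabla G|^2$. Thus $\Xi_\theta$ is concave in $\theta$.

*Step 1: from a drift to a feasible pair.* Let $m(\mathbb Q^g)<\infty$. Let $\widetilde{\mathbb E}_x$ refer to the drift $-\nabla V-g$, and put $E_t=\exp(\int_0^t|g(X_s)|^2ds/2\epsilon)$. By Girsanov's theorem, the mean square of the IS estimator started at $x$ is $f_0(x)=\widetilde{\mathbb E}_x(Z^2E_\tau)$.

Let $\lambda_1$ and $y>0$ be the principal Dirichlet eigenvalue and eigenfunction of $-\mathcal M_g$. By Hopf's lemma, $f_0(x)\ge\widetilde{\mathbb E}_x(Z^2)\ge k\,y(x)$ for some $k>0$. Hence
$$\widetilde{\mathbb E}_{x_0}(Z^2E_\tau;\tau>t)=\widetilde{\mathbb E}_{x_0}(E_tf_0(X_t);\tau>t)\ge k\,e^{-\lambda_1t}y(x_0).$$
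The left side tends to zero as $t\to\infty$, so $\lambda_1>0$.

The Feynman–Kac formula therefore applies. For $\delta>0$, the function $f_\delta(x)=\widetilde{\mathbb E}_x((Z^2+\delta)E_\tau)\ge\delta$ belongs to $\mathcal S$ and solves $\mathcal M_gf_\delta=0$, and $f_\delta(x_0)\to f_0(x_0)$ as $\delta\to0$. The mean cost $u(x)\ge1$ belongs to $\mathcal S$ and solves $\mathcal Lu+g\cdot\nabla u+1=0$. For $F=\epsilon\log f_\delta$ and $G=\epsilon\log u$ we have $I_1(g)=I_2(g)=0$, so this pair is feasible by (3.3). Letting $\delta\to0$ proves the inequality "$\ge$".

*Step 2: from a feasible pair with $\Xi'_1\le0$ to a drift.* Choose measurably a maximizer $\theta(x)\in[0,1]$ of $\Xi_\theta(x)$. Since $\Xi'_1\le0$, at this maximizer $\Xi'_\theta\le0$ and $\theta\,\Xi'_\theta=0$. The drift $g(x)=g_{\theta(x)}(x)$ is bounded and satisfies $I_2(g)\le0$ and $\theta I_2(g)=0$. By (3.3), also $I_1(g)\le0$.

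Let $L_t$ be the likelihood ratio up to time $t$. Under $\mathbb Q^g$, the processes $f(X_t)L_t^2$ and $u(X_t)+t$, stopped at $\tau$, are nonnegative local supermartingales. The boundary conditions give $\alpha^2m(\mathbb Q^g)\le f(x_0)$ and $c(\mathbb Q^g)\le u(x_0)$.

*Step 3: enforcing $\Xi'_1\le0$.* Given a feasible pair, put $P=F+G$, $v_0=e^{-G/\epsilon}$, and $\mathcal A=\epsilon\Delta+\nabla(P-V)\cdot\nabla$. For any $v\in\mathcal S$ positive on $\overline D$, the pair $(P+\epsilon\log v,\,-\epsilon\log v)$ has the same sum $P$, and for it
$$\Xi_1=J[P]+2\epsilon v,\qquad \Xi'_1=-\frac{2\epsilon}{v}(\mathcal Av-v^2).\tag{3.4}$$
Let $v$ minimize
$$\int_D\Big(\frac\epsilon2|\nabla v|^2+\frac13|v|^3\Big)e^{(P-V)/\epsilon}dx\quad\text{subject to}\quad v\le v_0,\quad v-v_0\in H^1_0(D).$$
Replacing $v$ by its positive part shows that $v\ge0$. Thus $v$ solves an obstacle problem for $\mathcal A$ with a bounded right-hand side and an obstacle in $\mathcal S$. By the regularity theory for such problems [20], $v\in\mathcal S$ and
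$$\mathcal Av-v^2\ge0\ \text{ in }D,\qquad \mathcal Av-v^2=0\ \text{ on }\{v<v_0\}.$$
The zero set of $v$ lies in the open set $\{v<v_0\}$, so it is open by the strong maximum principle. It is also closed, and $v>0$ on $\partial D$. Hence it is empty.

By (3.4), the new pair has $\Xi'_1\le0$. On $\{v=v_0\}$, the first and second derivatives of $v$ and $v_0$ agree almost everywhere, so $\Xi_\theta$ is unchanged there. On $\{v<v_0\}$ we have $\Xi'_1=0$, and concavity gives
$$\Xi_\theta\le\Xi_1=J[P]+2\epsilon v\le J[P]+2\epsilon v_0\le0.$$
The boundary values are unchanged and $G$ has not decreased. The new pair is therefore feasible, and Step 2 proves the inequality "$\le$". ∎

## 4 The filled potential and the exponents

For $x\in\overline D$, let $\overline V(x)$ be the infimum of $\max_tV(\omega_t)$ over continuous paths $\omega$ in $\overline D$ from $x$ to $\partial D$. We call $\overline V$ the filled potential and $h=\overline V-V\ge0$ the depth. Both are Lipschitz, and $h=0$ on $\partial D$.

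The components of $\{h>0\}$ are called lakes. On a lake $\overline V$ equals a constant $\ell$, and $V=\ell$ on its boundary. Each lake contains a local minimum of $V$, so there are finitely many. Almost everywhere outside the lakes, $\nabla\overline V=\nabla V$.

Let $d$ be the Agmon pseudodistance of the filled potential:
$$d(x,y)=\inf_\omega\int\mathbb 1(h(\omega_t)=0)\,|\nabla V(\omega_t)|\,|\dot\omega_t|\,dt .$$
The infimum is over piecewise smooth paths in $D$ from $x$ to $y$, and $d$ is extended to $\overline D$ by continuity. We call $\psi$ $d$-Lipschitz if $|\psi(x)-\psi(y)|\le d(x,y)$ for all $x,y$. The weight in the integral is upper semicontinuous. Mollification therefore shows that $\psi$ is $d$-Lipschitz if and only if it is Lipschitz and $|\nabla\psi|\le|\nabla\overline V|$ almost everywhere.

We put
$$U(x)=\min_{y\in B}\,(d(x,y)+V(y)),\qquad r(z)=\tfrac12\big(d(x_0,z)+U(z)-U(x_0)\big).$$
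The function $U$ is $d$-Lipschitz, and $U\le V$ on $B$. The detour action $r$ is nonnegative and constant on each lake. It vanishes at $x_0$ and along the optimal routes from $x_0$ to $B$.

Consider the following constraint on a pair of Lipschitz functions $\psi,G$ on $\overline D$:
$$|\nabla\psi+\theta\nabla G|^2+2\theta(1-\theta)|\nabla G|^2\le|\nabla\overline V|^2,\qquad\theta\in[0,1].\tag{4.1}$$

**Definition 7.** A pair $(\psi,G)$ is admissible if it satisfies (4.1), $\psi\ge-U$, and $G\ge h$. For $k>0$ we put
$$\gamma_k=\max_{z\in\overline D}\,(h(z)-k\,r(z)),\qquad \gamma_{\rm st}=U(x_0)+\inf_{(\psi,G)\text{ admissible}}(\psi(x_0)+G(x_0)).$$

The admissible pairs form a convex set, which contains $(-U,\max h)$. One can think of $\psi+\overline V$ and $G$ as bounds on the exponential orders of the mean square and of the mean cost, as functions of the starting point.

## 5 Helper theorems for proving the low-temperature asymptotics

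Below, $M$ denotes constants independent of $\epsilon$. We write $N=\overline{\{h>0\}}\cup\{x\in\overline D:\nabla V(x)=0\}$.

### 5.1 Constructing supersolutions

**Lemma 8.** There is $M_0$, depending only on $V$ and $D$, with the following property. Let $\delta>0$, let $K\subset\overline D\setminus N$ be compact, and put
$$\lambda=e^{-(h+\delta)/\epsilon}+\frac{|\nabla V|^2}{256\,\epsilon}\mathbb 1_K .$$
For sufficiently small $\epsilon$ there is $s\in\mathcal S$ such that $\mathcal Ls=-\lambda s$ and $1\le s\le e^{M_0/\epsilon}$.

*Proof.* Let $\chi\in H_0^1(D)$, extended by zero. We first show that for each $t>0$ and small $\epsilon$, uniformly in $\chi$,
$$\int\chi^2e^{-\overline V/\epsilon}dx\le e^{t/\epsilon}\int|\nabla\chi|^2d\mu .\tag{5.1}$$
For $z\in\overline D$, choose a polygonal path from $z$ to a point outside $\overline D$ on which $V\le\overline V(z)+t/8$. Take a ball $O$ around $z$ so small that the translates of this path starting in $O$ end outside $\overline D$ and stay in $\{V\le\overline V(z)+t/4\}$. We also require $\overline V\ge\overline V(z)-t/4$ on $O\cap\overline D$. Integrating $\nabla\chi$ along these translates gives
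$$\int_O\chi^2dx\le M\int_{\{V\le\overline V(z)+t/4\}}|\nabla\chi|^2dx\le Me^{(\overline V(z)+t/4)/\epsilon}\int|\nabla\chi|^2d\mu .$$
Multiplying by $e^{-(\overline V(z)-t/4)/\epsilon}$ and summing over a finite cover proves (5.1).

Next, for $\xi\in H_0^1(D)$, the substitution $\xi=ye^{V/2\epsilon}$ and integration by parts give
$$\int\Big(\frac14|\nabla V|^2-\frac\epsilon2\Delta V\Big)\xi^2d\mu\le\epsilon^2\int|\nabla\xi|^2d\mu.\tag{5.2}$$
Choose $a>0$ such that $K_a=\{x\in\overline D:\operatorname{dist}(x,K)\le a\}$ is disjoint from $N$, and choose $0<k\le\min_{K_a}|\nabla V|/8$. Put
$$\omega=k\min(\operatorname{dist}(\cdot,K),a),\qquad \xi=\chi\,(e^{-\omega/\epsilon}-e^{-ka/\epsilon}).$$
Then $\xi$ vanishes outside $K_a$, and
$$\epsilon^2|\nabla\xi|^2\le3\epsilon^2|\nabla\chi|^2+3k^2\xi^2+3k^2e^{-2ka/\epsilon}\chi^2\mathbb 1_{K_a}.$$
On $K_a$ we have $V=\overline V$. By (5.1) with $t=ka$, the integral of the last term is at most $\epsilon^2\int|\nabla\chi|^2d\mu$ for small $\epsilon$. Also $3k^2+\epsilon\Delta V/2\le|\nabla V|^2/8$ on $K_a$, and $\xi^2\ge\chi^2/2$ on $K$. Hence (5.2) yields
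$$\int_K|\nabla V|^2\chi^2d\mu\le64\,\epsilon^2\int|\nabla\chi|^2d\mu .$$
Together with (5.1) for $t=\delta/2$, this gives
$$\int\lambda\chi^2d\mu\le\frac\epsilon2\int|\nabla\chi|^2d\mu .$$

The form of $-\mathcal L-\lambda$ is thus coercive, and $(-\mathcal L-\lambda)y=\lambda$ has a solution $y\in H_0^1(D)$. Testing with the negative part of $y$ shows that $y\ge0$. Since $\lambda\le M/\epsilon$, testing with $y$ gives $\|y\|_{L^2(dx)}\le M\epsilon^{-2}e^{\operatorname{osc}V/\epsilon}$. Finitely many applications of the $W^{2,p}$ estimates and Sobolev embeddings show that $y\in\mathcal S$. They also bound $\|y\|_\infty$ with the loss of only a further power of $\epsilon$. We take $s=1+y$ and $M_0=\operatorname{osc}V+1$. ∎

**Theorem 9.** Let Lipschitz functions $\psi,G$ satisfy (4.1), and let $\delta>0$. For sufficiently small $\epsilon$ there are $F_\epsilon,G_\epsilon\in\mathcal S$ such that $|F_\epsilon-\psi-\overline V|\le\delta$, $|G_\epsilon-G|\le\delta$, and
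$$J[F_\epsilon+\theta G_\epsilon]+2\theta(1-\theta)|\nabla G_\epsilon|^2\le-4\epsilon\,e^{-(h+\delta)/\epsilon},\qquad\theta\in[0,1].\tag{5.3}$$

*Proof.* Let $F=\psi+\overline V$ and $Y=(F,G)$, and put
$$H_\theta(\nabla Y)=|\nabla F+\theta\nabla G-\nabla V|^2+2\theta(1-\theta)|\nabla G|^2-|\nabla V|^2 .$$
This expression is convex in $\nabla Y$ and vanishes for $\nabla Y=0$. By (4.1), $\nabla Y=0$ on the lakes, $H_\theta(\nabla Y)\le0$ almost everywhere, and $|\nabla Y|\le M|\nabla V|$. Fix $\eta\in(0,1)$ with
$$\eta(\|F\|_\infty+\|G\|_\infty+\delta+2M_0)\le\delta/2,$$
and put $\beta=\eta/256$.

*Step 1: making $Y$ constant near $N$.* This step is omitted if $N$ is empty. The compact set $N$ has finitely many components, and $Y$ is constant on each. Let $\rho(x)=\operatorname{dist}(x,N)$. For small $\rho(x)$, let $Y_N(x)$ be the value of $Y$ on the nearest component.

Nondegeneracy of the critical points gives $\rho\le M|\nabla V|$ on $\overline D$. Since $\partial D$ is smooth, $x$ can be joined to the nearest component by a path in $\overline D$ of length at most $M\rho(x)$. Consequently
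$$|Y-Y_N|\le M\rho\,(|\nabla V|+\rho)\le M\rho\,|\nabla V|.$$
For small $a>0$, let $\zeta=\log(\rho/a^2)/\log(1/a)$, truncated to $[0,1]$. Put $Y_a=Y_N+\zeta(Y-Y_N)$ on $\{\rho\le a\}$ and $Y_a=Y$ elsewhere. Then
$$\|Y_a-Y\|_\infty\le Ma,\qquad|\nabla Y_a-\zeta\nabla Y|\le\frac{M|\nabla V|}{\log(1/a)}.$$
By convexity, $H_\theta(\zeta\nabla Y)\le0$. For small $a$ we therefore have $H_\theta(\nabla Y_a)\le\beta|\nabla V|^2/2$ and $\|Y_a-Y\|_\infty\le\delta/4$. Moreover, $Y_a$ is locally constant on $\{\rho<a^2\}$.

*Step 2: smoothing.* Let $K=\{x\in\overline D:\rho(x)\ge a^2/2\}$, or $K=\overline D$ if $N$ is empty. Compose $Y_a$ with the flow, for a short time $t$, of a smooth vector field pointing into $D$ on $\partial D$. Then mollify at a scale much smaller than $t$. The result $\widetilde Y=(\widetilde F,\widetilde G)$ is smooth on $\overline D$ and locally constant outside $K$.

Up to an error that tends to zero with $t$, the gradient of $\widetilde Y$ is an average of nearby gradients of $Y_a$. As $|\nabla V|$ is bounded away from zero on $K$, convexity gives, for small $t$,
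$$H_\theta(\nabla\widetilde Y)\le\beta|\nabla V|^2\mathbb 1_K,\qquad\|\widetilde Y-Y\|_\infty\le\delta/2.$$

*Step 3: absorbing the errors.* Let $s$ be given by Lemma 8 for $K$ and $\delta/2$, and put
$$F_\epsilon=(1-\eta)\widetilde F+2\eta\epsilon\log s,\qquad G_\epsilon=(1-\eta)\widetilde G .$$
The two uniform bounds follow from the choice of $\eta$. The left side of (5.3) is a convex function of the pair. At $(\widetilde F,\widetilde G)$ it equals $2\epsilon\Delta(\widetilde F+\theta\widetilde G)+H_\theta(\nabla\widetilde Y)$, which is at most $2\beta|\nabla V|^2\mathbb 1_K$ for small $\epsilon$. At $(2\epsilon\log s,0)$ it equals
$$-4\epsilon e^{-(h+\delta/2)/\epsilon}-\tfrac1{64}|\nabla V|^2\mathbb 1_K$$
by (3.1). Since $2\beta\le\eta/64$, its value at $(F_\epsilon,G_\epsilon)$ is at most $-4\eta\epsilon e^{-(h+\delta/2)/\epsilon}$. This implies (5.3) for small $\epsilon$. ∎

### 5.2 Limits of supersolutions

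**Lemma 10.** Along a sequence $\epsilon\to0$, let $P_\epsilon\in W^{2,p}_{\rm loc}(D)$ for all $p<\infty$, let $R_\epsilon\ge0$ be measurable, and suppose that $J[P_\epsilon]+R_\epsilon\le0$.

1. For $\zeta\in C_c^\infty(D)$,
$$\limsup\int(|\nabla P_\epsilon-\nabla V|^2+R_\epsilon)\zeta^2dx\le\int|\nabla V|^2\zeta^2dx.$$
2. For each closed ball $O$ in a lake,
$$\limsup\epsilon\log\int_O(|\nabla P_\epsilon|^2+R_\epsilon)\,dx\le-\min_Oh.$$
3. For a closed ball $O\subset D$ with centre $x$ and radius $\rho$, we have $P_\epsilon(x)\ge|O|^{-1}\int_OP_\epsilon\,dx-M\rho$, with $M$ independent of the ball.
4. If $P_\epsilon$ is bounded in $L^1$ on some ball, then a subsequence converges weakly in $H^1_{\rm loc}(D)$ and strongly in $L^2_{\rm loc}(D)$ to some $P$. The function $P-\overline V$ is $d$-Lipschitz, and along the subsequence $\liminf P_\epsilon(x_0)\ge P(x_0)$.
5. If $R_\epsilon\ge k\epsilon\,e^{-T_\epsilon/\epsilon}$ for some $k>0$, and $T_\epsilon$ converges in $L^1_{\rm loc}(D)$ to a continuous $T$, then $T\ge h$ on the lakes.

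*Proof.* Let $\chi$ be Lipschitz and compactly supported in $D$. Multiply the assumed inequality by $\chi^2$ and integrate by parts with respect to $\mu$. This gives
$$\int\big(R_\epsilon\chi^2+|\chi\nabla P_\epsilon-2\epsilon\nabla\chi|^2\big)d\mu\le4\epsilon^2\int|\nabla\chi|^2d\mu.\tag{5.4}$$
For $\chi=\zeta e^{V/2\epsilon}$ it becomes
$$\int\big(R_\epsilon\zeta^2+|\zeta\nabla(P_\epsilon-V)-2\epsilon\nabla\zeta|^2\big)dx\le\int|\zeta\nabla V+2\epsilon\nabla\zeta|^2dx,$$
and the triangle inequality gives point 1.

For point 2, let $\ell$ be the level of the lake and let $0<2t<\min_Oh$. On the lake, let $\chi$ be $(\ell-t-V)/t$ truncated to $[0,1]$, and let $\chi=0$ elsewhere. Then $\chi=1$ near $O$, and the right side of (5.4) is at most $Me^{-(\ell-2t)/\epsilon}$. The integral in point 2 is thus at most $Me^{-(\min_Oh-2t)/\epsilon}$. Let $t\to0$.

For point 3, put $y=e^{(P_\epsilon-V)/2\epsilon}$. Then
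$$4\epsilon^2\Delta y/y=J[P_\epsilon]+|\nabla V|^2-2\epsilon\Delta V,$$
so $\Delta y\le k^2y$ with $k=M/\epsilon$. Start a Brownian motion with generator $\Delta$ at $x$, and let $\sigma$ be its exit time from the ball of radius $\rho'\le\rho$. The exit point is uniform and independent of $\sigma$. Comparison with one coordinate gives $\mathbb E(e^{-k^2\sigma})\ge1/\cosh(k\rho')\ge e^{-k\rho'}$. By optional stopping, $y(x)$ is at least $e^{-k\rho}$ times the average of $y$ over the sphere of radius $\rho'$. Take logarithms, apply Jensen's inequality, and average over $\rho'$.

For point 4, point 1 and the Poincaré inequality bound $P_\epsilon$ in $H^1_{\rm loc}(D)$. Let $P$ be a subsequential limit. Weak lower semicontinuity in point 1 gives $|\nabla(P-V)|\le|\nabla V|$, and point 2 gives $\nabla P=0$ on the lakes. Thus $|\nabla(P-\overline V)|\le|\nabla\overline V|$. The last claim follows from point 3 by letting $\epsilon\to0$ and then $\rho\to0$.

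Finally, point 2 and Jensen's inequality show that the average of $T$ over $O$ is at least $\min_Oh$. Shrinking $O$ proves point 5. ∎

## 6 Asymptotic properties of the work constants

Let $p_\epsilon=2\epsilon\log q$. All limits below are for $\epsilon\to0$.

**Theorem 11.** We have $\limsup\sup_D(p_\epsilon-\overline V+U)\le0$. Furthermore, $p_\epsilon\to\overline V-U$ in $L^2_{\rm loc}(D)$ and at $x_0$.

*Proof.* Apply Theorem 9 to $(-U,0)$. The function $e^{(F_\epsilon+\delta)/2\epsilon}$ is positive, $\mathcal L$-superharmonic, and at least one on $B$. It therefore dominates $q$, which proves the first claim.

Let $\varphi(y)>0$, let $\nu$ be the inner normal at $y$, and let $t>0$ be small. Let $O_t$ be the ball with centre $y+t\nu$ and radius $t/4$. A trajectory that starts at $x\in O_t$ and stays within $t/4$ of $s\mapsto x-s\nu$ for $s\le2t$ leaves $D$ within distance $2t$ of $y$. The action of this segment is at most $Mt$. The Freidlin–Wentzell lower bound [9], which is uniform in the starting point, gives
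$$\liminf\inf_{O_t}p_\epsilon\ge-Mt.$$

Since $p_\epsilon\le0$ and $J[p_\epsilon]=0$, Lemma 10(4) applies to every sequence $\epsilon\to0$. Each subsequential limit $P$ is Lipschitz and satisfies $P\ge-Mt$ on $O_t$. Hence $P\ge0$ on $B$. As $P-\overline V$ is $d$-Lipschitz, it follows that $P-\overline V\ge-U$. The first claim gives the opposite inequality. Convergence at $x_0$ follows from the first claim and Lemma 10(4). ∎

**Theorem 12.** For each $a\in(0,1]$,
$$\lim\epsilon\log\mathbb E^*(C^a)=\max_{\overline D}\,(ah-r).$$

*Proof.* For the upper bound, put
$$\psi(x)=\max_z\,(2ah(z)-U(z)-d(x,z)).$$
This function is $d$-Lipschitz, $\psi\ge2ah-U$, and $\psi(x_0)+U(x_0)=2\max(ah-r)$. Apply Theorem 9 to $(\psi,0)$, and put $\lambda=e^{-(h+\delta)/\epsilon}$ and $S=e^{(F_\epsilon+4\delta)/2\epsilon}$. Using Theorem 11, for small $\epsilon$ we have
$$\mathcal LS\le-\lambda S,\qquad S\ge q\,e^{(ah+\delta)/\epsilon}\ge q\lambda^{-a}\ge q .$$

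For $s>0$, the function $y_s(x)=\mathbb E_x(Z(1-e^{-s\tau}))$ solves $(s-\mathcal L)y_s=sq$ and vanishes on $\partial D$. Since $s+\lambda\ge s^{1-a}\lambda^a$,
$$(s-\mathcal L)(s^aS)\ge s^a(s+\lambda)S\ge sq .$$
The maximum principle gives $y_s\le s^aS$.

For $a=1$, letting $s\to0$ gives $\mathbb E_x(Z\tau)\le S(x)$. In general, taking $s=1/T$ gives $\mathbb E_x(Z;\tau>T)\le2T^{-a}S(x)$, and hence $\mathbb E_x(ZC^{a'})\le MS(x)$ for each $0<a'<a$. By Theorem 11,
$$\limsup\epsilon\log(S(x_0)/\alpha)\le\max(ah-r)+3\delta.$$
Letting $\delta\to0$ proves the upper bound for the exponent $1$. Letting also $a\downarrow a'$ proves it for each exponent $a'<1$.

For the lower bound, let $w(x)=\mathbb E_x(ZC^a)$ and $k(x)=a\,\mathbb E_x(ZC^{a-1})$. We have $C^a=1+\int_0^\tau a(1+\tau-t)^{a-1}dt$, so the Markov property gives
$$w(x)=q(x)+\mathbb E_x\int_0^\tau k(X_t)\,dt.$$
As $k$ is bounded, $w\in\mathcal S$ and $\mathcal Lw=-k$. Jensen's inequality under the zero-variance distribution started at $x$ gives $k\ge aw\,(q/w)^{1/a}$. Thus $P_\epsilon=2\epsilon\log w$ satisfies
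$$J[P_\epsilon]+4a\epsilon\,e^{-T_\epsilon/\epsilon}\le0,\qquad T_\epsilon=\frac{P_\epsilon-p_\epsilon}{2a}\ge0 .$$

By the upper bound, $P_\epsilon(x_0)$ is bounded above. Together with $P_\epsilon\ge p_\epsilon$ and Lemma 10(3), this bounds $P_\epsilon$ in $L^1$ near $x_0$. Take a sequence realizing the lower limit of $P_\epsilon(x_0)$, and a subsequential limit $P$. Lemma 10(5) and $T_\epsilon\geq0$ give $P\ge\overline V-U+2ah$ on $\overline D$. For each $z$, Lemma 10(4) now gives
$$\liminf P_\epsilon(x_0)-\overline V(x_0)\ge P(z)-\overline V(z)-d(x_0,z)\ge2ah(z)-U(z)-d(x_0,z).$$
Since $\epsilon\log\mathbb E^*(C^a)=(P_\epsilon(x_0)-p_\epsilon(x_0))/2$, Theorem 11 completes the proof. ∎

We can now prove the main result.

**Theorem 13.** Under Condition 1,
$$\lim\epsilon\log\mathcal W_*=\gamma_1,\qquad\lim\epsilon\log\mathcal W_{\rm st}=\gamma_{\rm st},\qquad\lim\epsilon\log\mathcal W_{\rm all}=\gamma_2 .$$

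*Proof.* The first limit is Theorem 12 for $a=1$. The third follows from Lemma 4 and Theorem 12 for $a=1/2$.

Let $(\psi,G)$ be admissible, and take $F_\epsilon,G_\epsilon$ from Theorem 9. We claim that $(F_\epsilon+\delta,G_\epsilon+3\delta)$ is feasible. On $B$ we have $F_\epsilon+\delta\ge V-U\ge0$. Everywhere $G_\epsilon+3\delta\ge h+2\delta$, so (5.3) gives
$$\Xi_\theta\le-4\epsilon e^{-(h+\delta)/\epsilon}+2\epsilon e^{-(h+2\delta)/\epsilon}\le0 .$$
Theorems 6 and 11 yield
$$\limsup\epsilon\log\mathcal W_{\rm st}\le U(x_0)+\psi(x_0)+G(x_0)+6\delta .$$
The upper limit is therefore at most $\gamma_{\rm st}$.

Conversely, take a sequence realizing the lower limit, and feasible pairs $(F_\epsilon,G_\epsilon)$ within $\epsilon$ of the infimum in Theorem 6. The constraint for $\theta=0$ says that $e^{F_\epsilon/2\epsilon}$ is $\mathcal L$-superharmonic. Its boundary values are at least $\varphi$, so
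$$p_\epsilon\le F_\epsilon\le F_\epsilon+G_\epsilon .$$
The values $(F_\epsilon+G_\epsilon)(x_0)$ are bounded above. By Lemma 10(3), both $F_\epsilon+G_\epsilon$ and $F_\epsilon$ are bounded in $L^1$ near $x_0$. By Lemma 10(4), along a subsequence $F_\epsilon$ and $G_\epsilon$ converge weakly in $H^1_{\rm loc}(D)$ to Lipschitz functions $F$ and $G\ge0$, which are constant on each lake.

Apply Lemma 10(1) with $P_\epsilon=F_\epsilon+\theta G_\epsilon$ and $R_\epsilon=2\theta(1-\theta)|\nabla G_\epsilon|^2$. Weak lower semicontinuity gives
$$|\nabla F+\theta\nabla G-\nabla V|^2+2\theta(1-\theta)|\nabla G|^2\le|\nabla V|^2$$
almost everywhere, for all rational and hence all $\theta\in[0,1]$. Since $F$ and $G$ are constant on each lake, $\psi=F-\overline V$ and $G$ satisfy (4.1).

Theorem 11 gives $\psi\ge-U$. Lemma 10(5), applied to the constraint for $\theta=1$, gives $G\ge h$. Thus $(\psi,G)$ is admissible, and by Lemma 10(4)
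$$\liminf\epsilon\log\mathcal W_{\rm st}=\liminf\,(F_\epsilon+G_\epsilon-p_\epsilon)(x_0)\ge\psi(x_0)+G(x_0)+U(x_0)\ge\gamma_{\rm st}.$$
∎

## 7 Comparing the exponents

Let $\gamma_\infty=\max\{h(z):r(z)=0\}$. This is the greatest depth that can be reached without a detour.

**Theorem 14.** Under Condition 1 the following hold.

1. We have $\gamma_\infty\le\gamma_2\le\gamma_{\rm st}\le\gamma_{\sqrt2}\le\gamma_1$.
2. For all $y,z\in\overline D$, we have $\gamma_{\rm st}\ge h(z)-2r(y)-\sqrt2\,d(y,z)$.
3. Suppose that for some maximizer $z$ of $h-\sqrt2\,r$ there is $y$ with $r(y)=0$ and $d(y,z)=r(z)$. Then $\gamma_{\rm st}=\gamma_{\sqrt2}$. This assumption always holds if $n=1$ and $B$ is one endpoint of $D$.
4. If $\gamma_1=\gamma_\infty$, then all the exponents in point 1 are equal. Otherwise $\gamma_{\rm st}<\gamma_1$.

*Proof.* We begin with point 2. Let $(\psi,G)$ be admissible. By (4.1) with $\theta=1$ and $\theta=1/2$, the functions $\psi+G$ and $G/\sqrt2$ are $d$-Lipschitz. Hence
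$$(\psi+G)(x_0)\ge\psi(y)+G(y)-d(x_0,y)\ge-U(y)+h(z)-\sqrt2\,d(y,z)-d(x_0,y).$$
Adding $U(x_0)$ proves point 2. Taking $y=z$ gives $\gamma_2\le\gamma_{\rm st}$.

In point 1, only $\gamma_{\rm st}\le\gamma_{\sqrt2}$ still needs proof. Put
$$w(x)=\max_z\,(\sqrt2\,h(z)-U(z)-d(x,z)),\qquad G_0=(w+U)/\sqrt2 .$$
Then $w$ is $d$-Lipschitz, $G_0\ge h$, and $G_0(x_0)=\gamma_{\sqrt2}$. Define
$$G=\max(G_0,\gamma_{\sqrt2}),\qquad\psi=-U+\frac{\sqrt2-1}2\,(G-\gamma_{\sqrt2}).$$
We have $G\ge h$, $\psi\ge-U$, and $U(x_0)+\psi(x_0)+G(x_0)=\gamma_{\sqrt2}$. It remains to check (4.1).

Almost everywhere on $\{G_0\le\gamma_{\sqrt2}\}$ we have $\nabla G=0$ and $\nabla\psi=-\nabla U$, so (4.1) holds there. Elsewhere,
$$\nabla\psi+\theta\nabla G=-(1-t)\nabla U+t\nabla w,\qquad t=\frac12+\frac{\theta-1/2}{\sqrt2}.$$
Consequently
$$|\nabla\psi+\theta\nabla G|^2=(1-t)|\nabla U|^2+t|\nabla w|^2-t(1-t)|\nabla w+\nabla U|^2\le|\nabla\overline V|^2-2t(1-t)|\nabla G|^2 .$$
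Since $t(1-t)=\frac14-\frac12(\theta-\frac12)^2\ge\theta(1-\theta)$, (4.1) follows.

The first claim of point 3 follows from points 1 and 2. Let $D=(a_1,a_2)$ and, by symmetry, $B=\{a_2\}$. For $z\ge x_0$ we have $r(z)=0$ and take $y=z$. For $z<x_0$ we have $r(z)=d(x_0,z)$ and take $y=x_0$.

The first claim of point 4 follows from point 1. Suppose that $\gamma_1>\gamma_\infty$, and let $z$ maximize $h-\sqrt2\,r$. If $r(z)=0$, then $\gamma_{\sqrt2}\le\gamma_\infty<\gamma_1$. If $r(z)>0$, then $\gamma_{\sqrt2}<h(z)-r(z)\le\gamma_1$. ∎

The assumption of point 3 says that the cheapest route through $z$ leaves an optimal route at $y$ and returns to it at the same point. A stationary drift then acts in the same way on the outward and the return journey.

**Remark 15.** By Remark 2, the upper bounds of Theorem 13 hold also for the relative inefficiency constant $(m-1)c$. The lower bounds hold for it along every family of IS distributions, in the respective class, with $\liminf\epsilon\log(m-1)\ge0$. By Lemma 4 with $k=1/\epsilon$, the mean cost $e^{(\gamma_2+o(1))/\epsilon}$ can be attained with relative variance at most $\epsilon$. When $\gamma_2<\gamma_1$, accepting this vanishing variance in place of zero variance makes the trajectories exponentially shorter on average.

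## 8 Two analytical examples

Let $D=(a_1,a_2)$, and let $\varphi$ be the indicator of $a_2$. Suppose that $V$ has exactly two critical points in $\overline D$, a nondegenerate local maximum $y$ and a nondegenerate local minimum $z$. Assume that
$$a_1<y<z<x_0<a_2,\qquad V(y)<V(x_0).$$
By Theorem 11, $\epsilon\log\alpha\to V(x_0)-V(a_2)<0$, so the event is rare. There is one lake. Its depth is $h_0=V(y)-V(z)$ and its detour action is $r_0=V(x_0)-V(y)$. These two positive numbers can be chosen freely. Theorems 13 and 14 give
$$\epsilon\log\mathcal W_*\to(h_0-r_0)_+,\qquad\epsilon\log\mathcal W_{\rm st}\to(h_0-\sqrt2\,r_0)_+,\qquad\epsilon\log\mathcal W_{\rm all}\to(h_0-2r_0)_+ .$$

| Range of $h_0/r_0$ | Zero-variance | Best stationary drift | Best of all |
|---|---|---|---|
| $(0,1]$ | subexponential | subexponential | subexponential |
| $(1,\sqrt2]$ | exponential | subexponential | subexponential |
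| $(\sqrt2,2]$ | exponential | exponential | subexponential |
| $(2,\infty)$ | exponential | exponential | exponential |

In the last row the three rates are distinct.

Now consider the setting of the committor experiments in [3]:
$$V(x)=\tfrac1{200}(0.5x^6-15x^4+119x^2+28x+50),\qquad D=(-3.5,3.5),\qquad x_0=0 .$$
There is one lake in $D$. Its level is approximately $1.35$, its bottom is at a height of approximately $0.24$, and it contains $x_0$. For every choice of $\varphi$, all the exponents are thus equal to its depth, approximately $1.11$. This is also the exponent of the mean length of one unbiased trajectory, as the case $\varphi=1$ shows.

No change of measure can lower the work constant below this exponential order. This is consistent with the mean costs reported in [3], namely $41.26$ and $41.18$ with IS and $41.44$ without it. Those experiments used an Euler scheme at a fixed temperature, to which our theorems do not directly apply.

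## 9 Conclusions and further ideas

Under Condition 1, the exponential order of the least work of IS is determined by the filled potential and the depths of its lakes. A lake on an optimal route costs at least its full depth under every change of measure. If the zero-variance exponent exceeds the depth of all such lakes, then even a stationary drift improves on zero variance by an exponential factor. Dependence on time can give a further exponential gain.

We have not found a closed formula for $\gamma_{\rm st}$ in dimensions above one outside the case of Theorem 14(3). It would also be useful to extend the results to nonreversible diffusions and to Euler schemes, and to find the prefactors. Finally, Theorem 6 suggests looking for an adaptive method that learns the two functions $F$ and $G$, in which the problem is convex, and recovers the drift from them.

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

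[2] H. P. Awad, P. W. Glynn, and R. Y. Rubinstein. Zero-variance importance sampling estimators for Markov process expectations. *Math. Oper. Res.*, 38:358–388, 2013.

[3] T. Badowski. Adaptive importance sampling via minimization of estimators of cross-entropy, mean square, and inefficiency constant. arXiv:1505.06448, 2015.

[4] F. Cérou, A. Guyader, T. Lelièvre, and F. Malrieu. On the length of one-dimensional reactive paths. arXiv:1206.0949, 2012.

[5] G. Di Gesù, T. Lelièvre, D. Le Peutrec, and B. Nectoux. Sharp asymptotics of the first exit point density. arXiv:1706.08728, 2017.

[6] Y. Du, J. He, D. Zhang, E. Vanden-Eijnden, and C. Domingo-Enrich. Rare event analysis via stochastic optimal control. arXiv:2604.13213, 2026.

[7] P. Dupuis, K. Spiliopoulos, and X. Zhou. Escaping from an attractor: importance sampling and rest points I. *Ann. Appl. Probab.*, 25:2909–2958, 2015.

[8] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.*, 32:723–757, 2007.

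[9] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[11] P. W. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. *Oper. Res.*, 40:505–520, 1992.

[12] C. Hartmann and A. Jöster. Risk-neutral limit of adaptive importance sampling of random stopping times. arXiv:2402.08476, 2024.

[13] C. Hartmann, A. Jöster, C. Schütte, A. Sikorski, and M. Weber. Importance sampling of unbounded random stopping times: computing committor functions and exit rates without reweighting. arXiv:2601.01489, 2026.

[14] C. Hartmann and C. Schütte. Efficient rare event simulation by optimal nonequilibrium forcing. *J. Stat. Mech.*, P11004, 2012.

[15] R. A. Holley, S. Kusuoka, and D. W. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 83:333–347, 1989.

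[16] S. Juneja and P. Shahabuddin. Fast simulation of Markov chains with small transition probabilities. *Management Sci.*, 47:547–562, 2001.

[17] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[18] H. C. Lie. Convexity of a stochastic control functional related to importance sampling of Itô diffusions. arXiv:1603.05900, 2016.

[19] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63:1026–1043, 2015.

[20] G. M. Troianiello. *Elliptic Differential Equations and Obstacle Problems*. Plenum Press, 1987.
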